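# Average-case tomography of gapped lattice ground states for all bounded observables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tomography of a parametrized quantum state is efficient when few basis functions capture its dependence on the parameters. For ground states of gapped Hamiltonians with extensively many couplings, such expansions have been known for sums of few-body observables. We remove this restriction. Consider a finite-range Hamiltonian on a finite-dimensional lattice, with a unique and uniformly gapped ground state, that depends smoothly on $m$ independent, uniformly distributed local parameters. We give an explicit set of $m^{O(\log(1/\epsilon))}2^{\operatorname{polylog}(1/\epsilon)}$ cosine modes that represents the expectation value of every observable of norm at most one to root-mean-square error $\epsilon$. The same holds for thermal states with exponentially decaying correlations and for product states evolved for constant time. At any fixed accuracy, a classical algorithm can therefore learn in polynomial time the mean outcome of an arbitrary parameter-independent experiment on these states, knowing neither the interactions nor the experiment. The exponent of $m$ is optimal up to a constant factor, both for the number of basis functions and for the number of samples when the observable is unknown.

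---

A quantum simulator with tunable couplings prepares a continuum of many-body states. One would like to measure it at a moderate number of settings and predict its behavior at the others. Schreiber, Eisert and Meyer formalized this task as tomography of parametrized quantum states [1]. They measure the error by the largest $L^2$ deviation of an expectation value over a chosen set of observables. They also lift any tomography scheme to a parametrized one, provided that the state is sparse in a suitable function basis. They leave open which physical families have such a basis, and single this out as the main obstacle to applications.

For a gapped phase with an extensive number of couplings, there is reason to doubt that a small basis exists. Ground states at two random settings typically have exponentially small overlap, so the family contains exponentially many nearly orthogonal states. A local observable does not notice this, because it responds only to nearby couplings. A string order parameter, the purity of a large region or the success probability of a decoder can respond to all couplings at once.

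Our first contribution is to show that a small basis exists nonetheless. Under the assumptions of Section I, gapped ground states are sparse in the strongest $L^2$ norm of Ref. [1], the one induced by all bounded observables. Up to error $\epsilon$, every expectation value is a sum of terms that each involve the couplings in only $O(\log(1/\epsilon))$ small regions. These regions may be arbitrarily far apart.

Our second contribution is to determine the cost of prediction. For fixed small $\epsilon$ and growing $m$, learning an unknown bounded observable across a gapped family takes $m^{\Theta(\log(1/\epsilon))}$ samples in the worst case. Our algorithm attains this scaling in running time as well.

The closest earlier result is due to Huang, Kueng, Torlai, Albert and Preskill [2]. They predict sums of few-body observables of bounded total norm from $m^{O(1/\epsilon^2)}$ samples. For geometrically local observables, Refs. [3–5] reduce the dependence on system size to logarithmic or constant, with a factor $2^{\operatorname{polylog}(1/\epsilon)}$, and Ref. [4] also treats thermal states. These proofs use the locality of the observable, and for local observables their sample bounds remain better than ours. Refs. [6, 7] concern a constant number of parameters. Arbitrary observables have been handled for locally scrambled and for product input states [8–10], where exact local symmetry or independence leads to a truncation in Pauli weight. Interacting ground states in general have neither property. To our knowledge, no earlier guarantee of polynomial-time prediction for gapped phases covers both arbitrary observables and extensively many parameters.

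The main new step in our proof is an identity that moves derivatives of an expectation value entirely onto the ket. It is applied to Berezin's two-point symbol [11], and its algebra is a multilinear form of the Bézout identity used in the construction of Daubechies wavelets [12]. We combine it with a quantitative linked-cluster estimate in the spirit of Ref. [13], which we derive from standard locality tools.

Section I fixes the setting and states the sparsity theorem. Section II reduces it to a bound on nonlinear response, and Section III proves that bound. Section IV gives the tomography algorithm and Section V the lower bounds. Applications and open questions follow in Sections VI and VII. Two technical proofs are placed in the appendices.

## I. Parametrized many-body states

Let $\Lambda$ be a finite connected graph whose balls of radius $r$ contain at most $c_0(1+r)^d$ sites, with $d\ge1$. Each site carries a finite-dimensional quantum system. Each of the $m$ parameters is attached to a site, with at most $c_0$ parameters per site. The distance between two parameters is the distance between their sites.

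The parameter space is $\mathcal X=[0,\pi]^m$ with the uniform probability measure $\mu$. We consider Hamiltonians

$$H(x)=\sum_{v\in\Lambda}h_v(x),\qquad \|h_v(x)\|\le1,\qquad\|\partial_jh_v(x)\|\le1 .$$

Here $h_v$ is smooth in $x$, acts within distance $R$ of $v$, and depends only on parameters within distance $R$ of $v$. No bound on higher derivatives is needed. By a change of variables, the model includes couplings that are uniform on $[-1,1]^m$, as in Ref. [2], or distributed according to the Chebyshev measure.

A state $\rho$ is *clustering* if, for operators $Q_1,Q_2$ supported on disjoint regions $X_1,X_2$,

$$|\operatorname{Tr}[\rho Q_1Q_2]-\operatorname{Tr}[\rho Q_1]\operatorname{Tr}[\rho Q_2]|\le C_0|X_1||X_2|\,\|Q_1\|\|Q_2\|\,e^{-\operatorname{dist}(X_1,X_2)/l_0}.\tag{1}$$

**Assumption 1.** The family $\rho(\cdot)$ is of one of the following types.

- **(G)** For every $x$, $\rho(x)$ is the unique ground state of $H(x)$, and the gap is at least $\gamma>0$.
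- **(T)** For every $x$, $\rho(x)\propto e^{-\beta H(x)}$ with a fixed $\beta$, and (1) holds with fixed $C_0,l_0$.
- **(D)** $\rho(x)$ is the state $e^{-iH(x)\tau}|\psi_0\rangle$, for a fixed product state $\psi_0$ and a fixed time $\tau$.

Throughout, $C$ and $c$ denote positive constants that may change from line to line. They depend only on $c_0,d,R$ and the constants in Assumption 1, and never on $m$, $|\Lambda|$ or the observable.

We use two standard facts. First, (1) holds automatically in case (G) [14, 15] and in case (D) [16]. In case (T) it is known to hold above a constant temperature [17]. Second, we use the Lieb–Robinson bound in the following form [18]. Let $H$ have bounded range and strength, and let $Q$ be supported on $X$. Let $H'$ be the sum of the terms of $H$ supported in a region that contains all sites within distance $t$ of $X$. Then

$$\|e^{iHu}Qe^{-iHu}-e^{iH'u}Qe^{-iH'u}\|\le C|X|\,\|Q\|\,e^{C|u|-ct}.\tag{2}$$

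### Sparsity for all observables

For $k\in\mathbb N_0^m$, write $\operatorname{supp}k=\{j:k_j\ne0\}$. The functions

$$\varphi_k(x)=\prod_{j\in\operatorname{supp}k}\sqrt2\cos(k_jx_j)$$

form an orthonormal basis of $L^2(\mu)$. For a set $S$ of modes, put

$$\rho_S(x)=\sum_{k\in S}\alpha_k\varphi_k(x),\qquad\alpha_k=\int\mathrm d\mu(x)\,\varphi_k(x)\rho(x).$$

Following Ref. [1], a set $\mathcal O$ of observables induces the semi-norm

$$|||Y(\cdot)|||_{\mathcal O,p}=\sup_{O\in\mathcal O}\|\operatorname{Tr}[OY(\cdot)]\|_{L^p(\mu)} .$$

Let $\mathcal B$ be the set of all Hermitian operators with $\|O\|\le1$.

**Theorem 1 (Sparsity).** *Let $\rho(\cdot)$ satisfy Assumption 1, let $0<\epsilon\le1/2$, and put $\lambda=\log_2(1/\epsilon)$. There is an explicit set $S_\epsilon$ with*

$$|||\rho(\cdot)-\rho_{S_\epsilon}(\cdot)|||_{\mathcal B,2}\le\epsilon,\qquad|S_\epsilon|\le s_\epsilon:=m^{C\lambda}\,2^{C\lambda^{d+3}}.$$

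*The set depends only on $\epsilon$, the positions of the parameters and the constants above. Its modes satisfy $\|\varphi_k\|_\infty^2\le s_\epsilon$.*

The supremum over observables is taken outside the average over $x$. Thus the observable may depend on the family $\rho(\cdot)$ in any way, but it is the same at every parameter value.

## II. From response to sparsity

In this section, $\psi(x)$ is any smooth family of unit vectors, $O$ is Hermitian with $\|O\|\le1$, and

$$f(x)=\langle\psi(x)|O|\psi(x)\rangle,\qquad\hat f(k)=\langle\varphi_k,f\rangle .$$

Mixed states are included through a purification.

It is natural to try to bound all higher derivatives of $f$ pointwise in Euclidean norm. This fails even for product states. For instance, the fidelity $\prod_j\cos^2(x_j/2)$ has a Hessian of Euclidean norm $\sqrt m/2$ at the origin. We will instead use derivatives that act on the ket alone, in the normalization of Rayleigh–Schrödinger perturbation theory.

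For $A\subseteq[m]$, let $\partial_A=\prod_{j\in A}\partial_j$. We call $A$ *$r$-separated* if its distinct elements have distance at least $r$.

**Definition 2 (Bounded response).** The response vectors of $\psi$ are

$$\xi_A(x)=\partial_{y_A}\,\frac{\psi(x+y)}{\langle\psi(x)|\psi(x+y)\rangle}\bigg|_{y=0}.$$

The family has *$(\kappa,q,r)$-bounded response* if, for all $x$, all $1\le a\le q$ and all vectors $\eta$,

$$\sum_{\substack{A\ r\text{-separated}\\|A|=a}}|\langle\eta|\xi_A(x)\rangle|^2\le\kappa^a\|\eta\|^2.\tag{3}$$

For $a=1$, this bounds the quantum geometric tensor, whose behavior in gapped systems was studied in Ref. [19]. The useful feature of (3) is that $\eta$ is arbitrary. Choosing $\eta=O\psi(x)$ bounds the functions

$$F_A(x)=\langle\psi(x)|O|\xi_A(x)\rangle$$

without using any structure of $O$.

### Moving derivatives to one side

Let $I$ be a set of odd size $q$. Define numbers $b_a$ by expanding the majority polynomial,

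$$\sum_{\substack{B\subseteq I\\|B|>q/2}}\ \prod_{j\in B}z_j\prod_{j\in I\setminus B}(1-z_j)=\sum_{A\subseteq I}b_{|A|}\prod_{j\in A}z_j .\tag{4}$$

The term indexed by $B$ produces $2^{q-|B|}$ monomials, each of degree at least $|B|$. Hence

$$b_a=0\ \text{ for }a<q/2,\qquad\sum_a\binom qa|b_a|\le3^q.\tag{5}$$

**Lemma 3 (Majority identity).** *For every $I\subseteq[m]$ of odd size $q$,*

$$\partial_If=2\operatorname{Re}\sum_{A\subseteq I}b_{|A|}\,\partial_{I\setminus A}F_A .\tag{6}$$

*Proof.* Near the diagonal $x'=x$, define the smooth function

$$f(x',x)=\frac{\langle\psi(x')|O|\psi(x)\rangle}{\langle\psi(x')|\psi(x)\rangle}.$$

It satisfies $f(x,x)=f(x)$ and $f(x,x')=\overline{f(x',x)}$. Write $\partial_j^{L}$ and $\partial_j^{R}$ for derivatives in the first and second argument. On the diagonal, $\partial^R_Af=F_A$. Differentiation along the diagonal is $\partial_j=\partial_j^L+\partial_j^R$, so

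$$\partial_I=\sum_{B\subseteq I}\partial^R_B\,\partial^L_{I\setminus B}.$$

Applied to $f$ on the diagonal, the terms indexed by $B$ and $I\setminus B$ are complex conjugates. Exactly one of these two sets has size above $q/2$. Therefore $\partial_If$ is twice the real part of the sum over $|B|>q/2$. In that sum, substitute $\partial_j^L=\partial_j-\partial_j^R$. All the derivatives commute, and the expansion (4) gives $\sum_Ab_{|A|}\partial_{I\setminus A}\partial^R_A$. ∎

Every term of (6) has more than half of its derivatives inside $F_A$, where (3) controls them. The others will be removed by integration by parts.

### Decay of the coefficients

**Theorem 4 (Few distant parameters act jointly).** *Suppose that $\psi$ has $(\kappa,q,r)$-bounded response with $q$ odd, and let $\ell\ge\max\{q,\kappa q\}$ be an integer. Let $\mathcal K$ be the set of modes whose support contains an $r$-separated set of size $\ell$. Then*

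$$\Big(\sum_{k\in\mathcal K}\hat f(k)^2\Big)^{1/2}\le2\cdot3^q\Big(\frac{\kappa q}{\ell}\Big)^{q/4},\qquad\sum_k\|k\|_2^2\,\hat f(k)^2\le4\kappa.\tag{7}$$

*Proof.* For $A\subseteq\operatorname{supp}k$, let $\varphi_k^A$ be $\varphi_k$ with cosine replaced by sine in the coordinates of $A$. For fixed $A$, these functions are orthonormal. The sines vanish at $0$ and $\pi$, so for smooth $g$ and $j\in A$,

$$\langle\varphi_k^A,\partial_jg\rangle=-k_j\langle\varphi_k^{A\setminus\{j\}},g\rangle .\tag{8}$$

For each $k\in\mathcal K$, fix an $r$-separated set $J_k\subseteq\operatorname{supp}k$ of size $\ell$. Let $I\subseteq J_k$ have size $q$. Pair (6) with $\varphi_k^I$, apply (8), and divide by $\prod_{j\in I}(-k_j)$. This gives

$$\hat f(k)=2\operatorname{Re}\sum_{A\subseteq I}b_{|A|}\,\frac{\langle\varphi_k^A,F_A\rangle}{\prod_{j\in A}(-k_j)} .$$

Now average over all choices of $I$. A given $A\subseteq J_k$ of size $a$ lies in a fraction $\binom qa/\binom\ell a$ of them. Since $k_j\ge1$ on $J_k$, the Cauchy–Schwarz inequality yields

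$$|\hat f(k)|\le2\sum_{a>q/2}\binom qa|b_a|\binom\ell a^{-1/2}\Big(\sum_{\substack{A\subseteq J_k\\|A|=a}}|\langle\varphi_k^A,F_A\rangle|^2\Big)^{1/2}.\tag{9}$$

All sets $A$ that occur are $r$-separated. Bessel's inequality for each $A$, followed by (3), gives

$$\sum_{k\in\mathcal K}\ \sum_{\substack{A\subseteq J_k\\|A|=a}}|\langle\varphi_k^A,F_A\rangle|^2\le\int\mathrm d\mu(x)\sum_{\substack{A\ r\text{-separated}\\|A|=a}}|F_A(x)|^2\le\kappa^a .$$

Take the $\ell^2$ norm of (9) over $k$, and use the triangle inequality, (5) and $\binom\ell a\ge(\ell/q)^a$. The result is at most $2\cdot3^q\max_{q/2<a\le q}(\kappa q/\ell)^{a/2}$. Since $\kappa q/\ell\le1$, the first bound follows.

For the second bound, note that $\partial_jf=2\operatorname{Re}F_{\{j\}}$. Singletons are $r$-separated, so $\|\nabla f\|_2^2\le4\kappa$ pointwise. By (8) and Bessel's inequality, $\sum_kk_j^2\hat f(k)^2\le\|\partial_jf\|_{L^2}^2$. Summing over $j$ completes the proof. ∎

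The second bound alone would give a basis of size $m^{O(1/\epsilon^2)}$, by the truncation used in Ref. [2]. The first bound is what makes the exponent logarithmic.

## III. The response of a local Hamiltonian

We now verify (3) with a constant $\kappa$ that does not depend on the order $q$. In cases (G) and (D), $\psi(x)$ is the state vector, with a smooth choice of phase. In case (T), we take $\psi(x)=\sqrt{\rho(x)}$ as a vector in Hilbert–Schmidt space, on which observables act by left multiplication.

Fix $x$ and abbreviate $H=H(x)$ and $\psi=\psi(x)$. Put

$$V_j=\partial_jH(x),\qquad V(y)=\sum_jy_jV_j .$$

Each $V_j$ has norm at most $C$ and acts within distance $2R$ of parameter $j$.

**Lemma 5 (Analyticity).** *There is a constant $c_1>0$ and a holomorphic vector $\Psi(y)$, defined for $y\in\mathbb C^m$ with $\|y\|_1<c_1$, such that $\Psi(0)=\psi$ and $\|\Psi(y)-\psi\|\le1/10$. For real $y$, it is proportional to the vector associated with the Hamiltonian $H+V(y)$.*

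*Proof.* Write $V=V(y)$, so that $\|V\|\le Cc_1$. In case (G), apply to $\psi$ the Riesz projector of $H+V$ for the circle of radius $\gamma/2$ around the ground energy of $H$. The resolvent series bounds the change by $C\|V\|/\gamma$. In case (D), take $e^{-i(H+V)\tau}\psi_0$. The Dyson series bounds the change by $e^{|\tau|\|V\|}-1$. In case (T), take $e^{-\beta(H+V)/2}/\sqrt{\operatorname{Tr}e^{-\beta H}}$. The Dyson series and Hölder's inequality bound the change by $e^{\beta\|V\|/2}-1$. In each case it remains to choose $c_1$ small. ∎

In case (G), we also take $c_1$ small enough that $H+V(y)$ has gap at least $\gamma/2$ for real $y$.

Set $\phi(y)=\Psi(y)/\langle\psi|\Psi(y)\rangle$. The vector $\phi(y)-\psi$ is orthogonal to $\psi$ and has norm at most $1/9$. Therefore

$$W(y',y)=\log\langle\phi(\overline{y'})|\phi(y)\rangle$$

is holomorphic and satisfies

$$|W|\le1/80,\qquad W(y',0)=W(0,y)=0.\tag{10}$$

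Distant real perturbations contribute to $W$ almost additively.

**Lemma 6 (Additivity).** *Let $J=J_1\cup J_2$, where $J_1$ and $J_2$ are sets of parameters at distance $t>0$. Let $y,y'$ be real vectors supported on $J$ with $\ell^1$ norms below $c_1$, and write $y_i,y_i'$ for their restrictions to $J_i$. Then*

$$|W(y',y)-W(y_1',y_1)-W(y_2',y_2)|\le C|J|^2e^{-ct}.$$

The proof is in Appendix A. It implements each perturbation by an operator near its support and then uses clustering.

### Linked clusters

Define the connected coefficients

$$w(A,B)=\partial_{y'_A}\partial_{y_B}W(0,0).$$

For a set $J$ of parameters, let $t(J)$ be the largest distance between the two parts of a partition of $J$ into two nonempty sets. For a singleton, let $t(J)=0$. Joining elements at distance at most $t(J)$ turns $J$ into a connected graph.

**Lemma 7 (Decay of connected coefficients).** *For nonempty $A,B$ and $N=|A|+|B|$,*

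$$|w(A,B)|\le(CN)^Ne^{-c\,t(A\cup B)}.$$

This follows from Lemma 6 by analytic continuation, as shown in Appendix B. The prefactor grows quickly with $N$. Restricting to separated sets compensates for this growth.

**Theorem 8 (Response bound).** *Under Assumption 1, there is a constant $\kappa\ge1$ such that, for every $q\ge1$, the family has $(\kappa,q,r)$-bounded response with $r=\lceil Cq\log(2q)\rceil$.*

*Proof.* We take $r>2R$. Then no term $h_v$ depends on two parameters of an $r$-separated set $A$, so the mixed derivatives of $H$ in these parameters vanish. The chain rule gives $\xi_A=\partial_A\phi(0)$. For $r$-separated $A$ and $B$, it follows that

$$\langle\xi_A|\xi_B\rangle=\partial_{y'_A}\partial_{y_B}e^{W}\big|_{0}=\sum_{\mathcal P}\ \prod_{(A',B')\in\mathcal P}w(A',B').\tag{11}$$

The sum runs over partitions $\mathcal P$ of the disjoint union of $A$ and $B$. By (10), a partition contributes only if each block has both $A'$ and $B'$ nonempty.

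For blocks of size two, Lemma 7 and the polynomial growth of balls give a constant $\chi$ with

$$\sum_j|w(\{i\},\{j\})|\le\chi\qquad\text{for all }i.$$

A block of size at least three has $t(A'\cup B')\ge r/2$. Otherwise, joining elements of the block at distance below $r/2$ would give a connected graph on at least three vertices. This graph contains a path on three vertices, whose pairwise distances are below $r$. Two of them lie in $A'$ or two lie in $B'$, contradicting separation.

Fix a nonempty $r$-separated set $A'$ with $|A'|\le q$. If $|B'|\le q$ and $t(A'\cup B')=t\ge1$, then $B'$ lies within distance $2qt$ of a fixed element of $A'$. There are at most $(Cqt)^{dq}$ such sets. The blocks of size at least three with this $A'$ therefore have total weight at most

$$\sum_{t\ge r/2}(Cq)^{2q}(Cqt)^{dq}e^{-ct}\le(Cq)^{(2d+2)q}e^{-cr/4}\le q^{-q}.\tag{12}$$

The first inequality uses $t^{dq}e^{-ct/2}\le(2dq/c)^{dq}$. The second holds when the constant in $r$ is large enough.

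Let $\Sigma(A')$ be the sum of $|w(A',B')|$ over all nonempty $r$-separated sets $B'$ of size at most $q$. We have shown that $\Sigma(A')\le\chi+1$ if $|A'|=1$, and $\Sigma(A')\le q^{-q}$ if $|A'|\ge2$.

Now let $|A|=a\le q$. A set $B$ together with a contributing partition in (11) is determined by a partition $\mathcal Q$ of $A$ and a choice of $B'$ for each of its blocks. Summing over $r$-separated sets $B$ of size $a$ gives

$$\sum_B|\langle\xi_A|\xi_B\rangle|\le\sum_{\mathcal Q}\prod_{A'\in\mathcal Q}\Sigma(A')\le(\chi+1)^a\,(1+q^q\cdot q^{-q}).$$

Here we treated the partition into singletons separately and bounded the number of other partitions by $q^q$.

With $\kappa=2(\chi+1)$, all absolute row sums of the Gram matrix of the vectors $\xi_A$ are at most $\kappa^a$. The matrix is Hermitian, so its operator norm is at most $\kappa^a$. This is equivalent to (3). ∎

### Proof of Theorem 1

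Let $q$ be the smallest odd integer with $2^{1-q}\le\epsilon/2$, and take $\kappa,r$ from Theorem 8. Put

$$\ell=\lceil6^4\kappa q\rceil,\qquad k_{\max}=4\sqrt\kappa/\epsilon .$$

Define $S_\epsilon$ as the set of modes $k$ with the following two properties:

1. Every entry of $k$ is at most $k_{\max}$.
2. The support of $k$ is covered by $\ell$ balls of radius $r$ centered at parameters.

If property 2 fails, then a maximal $r$-separated subset of $\operatorname{supp}k$ has more than $\ell$ elements, so $k\in\mathcal K$. By (7), these modes have total $L^2$ norm at most $2\cdot3^q6^{-q}\le\epsilon/2$. The modes that violate property 1 have total norm at most $2\sqrt\kappa/k_{\max}=\epsilon/2$. Both estimates hold for every $O\in\mathcal B$, which proves the error bound.

A ball of radius $r$ contains at most $v_r=C(1+r)^d$ parameters. Hence $|S_\epsilon|\le m^\ell(k_{\max}+1)^{\ell v_r}$ and $\|\varphi_k\|_\infty^2\le2^{\ell v_r}$. Since $\ell=O(\lambda)$, $\log(k_{\max}+1)=O(\lambda)$ and $v_r=O(\lambda^d\log^d(2\lambda))$, both quantities are at most $s_\epsilon$. ∎

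## IV. Tomography across a phase

Let $\mathcal N$ be any quantum channel that does not depend on $x$, and put $\sigma(x)=\mathcal N[\rho(x)]$. The channel may be the identity, or it may be unknown and of unbounded complexity. Since $\|\mathcal N^\dagger[O]\|\le\|O\|$, Theorem 1 holds for $\sigma(\cdot)$ with the same set $S_\epsilon$.

Let $\mathcal O$ be a finite set of observables of norm at most one. As in Ref. [1], we use a tomographic procedure as a black box. From $T(\epsilon,\delta)$ copies of a state $\sigma$, it returns $\hat\sigma$ such that $\max_{O\in\mathcal O}|\operatorname{Tr}[O(\hat\sigma-\sigma)]|\le\epsilon$ with probability at least $1-\delta$.

### Algorithm

The recovery theorem of Ref. [1] needs an $\ell^1$ bound on the discarded coefficients, whereas Theorem 1 gives an $\ell^2$ bound. We therefore estimate the coefficients by direct averaging, as in Refs. [2, 20].

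**Algorithm 1.** The inputs are a tolerance $0<\epsilon\le1/2$ and a failure probability $0<\delta\le1/2$.

1. List $S=S_{\epsilon/3}$ and set $K=\max_{k\in S}\|\varphi_k\|_\infty$.
2. Set $M=\lceil72\,|S|K^2\epsilon^{-2}\ln(4|S||\mathcal O|/\delta)\rceil$ and draw $x_1,\dots,x_M$ independently from $\mu$.
3. Run the tomographic procedure on each $\sigma(x_i)$, with tolerance $\epsilon/3$ and failure probability $\delta/(2M)$. Call the result $\hat\sigma_i$.
4. Return $\hat\sigma(\cdot)=\sum_{k\in S}\hat\alpha_k\varphi_k(\cdot)$, where $\hat\alpha_k=\frac1M\sum_i\varphi_k(x_i)\hat\sigma_i$.

### Error analysis

**Theorem 9 (Recovery guarantee).** *Under Assumption 1, Algorithm 1 achieves $|||\sigma(\cdot)-\hat\sigma(\cdot)|||_{\mathcal O,2}\le\epsilon$ with probability at least $1-\delta$. It uses $M\,T(\epsilon/3,\delta/(2M))$ copies, where*

$$M\le m^{O(\log(1/\epsilon))}\,2^{\operatorname{polylog}(1/\epsilon)}\log(|\mathcal O|/\delta).\tag{13}$$

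*Given the numbers $\operatorname{Tr}[O\hat\sigma_i]$ and the distances between parameters, a prediction takes a number of arithmetic operations of the same form. For a single observable, which need not be known, one measurement outcome at each $x_i$ can replace $\operatorname{Tr}[O\hat\sigma_i]$.*

*Proof.* For the analysis, replace $\hat\sigma_i$ by $\sigma(x_i)$ whenever the tomographic procedure fails. This changes the output with probability at most $\delta/2$, and the pairs $(x_i,\hat\sigma_i)$ remain independent and identically distributed.

Fix $O\in\mathcal O$, and put $f(x)=\operatorname{Tr}[O\sigma(x)]$ and $Y_i=\operatorname{Tr}[O\hat\sigma_i]$. Then $|Y_i|\le2$, and $\tilde f(x)=\mathbb E[Y_i\mid x_i=x]$ is within $\epsilon/3$ of $f(x)$. By Hoeffding's inequality,

$$\mathbb P\Big[\big|\operatorname{Tr}[O\hat\alpha_k]-\langle\varphi_k,\tilde f\rangle\big|>\frac{\epsilon}{3\sqrt{|S|}}\Big]\le2\exp\Big(-\frac{M\epsilon^2}{72|S|K^2}\Big)\le\frac{\delta}{2|S||\mathcal O|}.$$

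Outside an event of probability $\delta/2$, no such deviation occurs for any $k$ or $O$. With $P_S$ the projection onto the modes in $S$, we then have

$$\|f-\operatorname{Tr}[O\hat\sigma(\cdot)]\|_2\le\|f-P_Sf\|_2+\|P_S(f-\tilde f)\|_2+\epsilon/3\le\epsilon .$$

The bound (13) follows from Theorem 1. The set $S$ is listed by running through the centers and entries counted in the proof of that theorem, and a prediction is a sum of $M|S|$ terms. If $Y_i$ is a single measurement outcome of $O$, the same argument applies with $\tilde f=f$. ∎

## V. Lower bounds

The exponent of $m$ cannot be improved in order, even for noninteracting spins. It must also grow as the gap closes. The random threshold functions used below are related to the metric entropy arguments of Ref. [21].

**Theorem 10 (Optimality).** *Let $0<\gamma\le1$ and $0<\epsilon<1/4$. Let $a$ be an integer with $1\le a\le\min\{m,\gamma^{-1}\ln(1/(4\epsilon))\}$, and put $D=\binom ma$. There is a family of type (G) on $m$ qubits, with gap at least $\gamma$, for which the following hold.*

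1. *Any linear space of functions that approximates $\operatorname{Tr}[O\rho(\cdot)]$ to $L^2$ error $\epsilon$ for all $O\in\mathcal B$ has dimension at least $15D/16$.*
2. *Suppose that a learner knows the family, chooses parameters adaptively, and sees $N$ measurement outcomes of an unknown $\pm1$-valued observable. If it reaches $L^2$ error $\epsilon$ with probability at least $2/3$ for every such observable, then $N\ge D/200-2$.*

*There is also a family of type (G) with gap one for which any space of real functions that achieves $L^\infty$ error $1/2$ for all $O\in\mathcal B$ has dimension at least $2^m$.*

*Proof.* Let $\mathsf X_j,\mathsf Z_j$ be Pauli operators and take

$$H(x)=-\tfrac12\sum_j(\cos x_j\,\mathsf Z_j+\gamma\,\mathsf X_j).$$

The ground state is a product state with $\langle\mathsf Z_j\rangle=g(x_j)$, where $g(u)=\cos u/\sqrt{\cos^2u+\gamma^2}$. This function has mean zero and

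$$\nu:=\|g\|_2^2=1-\gamma/\sqrt{1+\gamma^2}\ge e^{-2\gamma}.$$

The functions $e_A=\nu^{-|A|/2}\prod_{j\in A}g(x_j)$ are orthonormal. The observable $\mathsf Z_A=\prod_{j\in A}\mathsf Z_j$ has expectation $\nu^{|A|/2}e_A$. Our choice of $a$ gives $\nu^{a/2}\ge4\epsilon$.

For part 1, the orthogonal projection $P$ onto the space must satisfy $\|Pe_A\|_2^2\ge15/16$ whenever $|A|=a$. Summing over $A$ gives $\operatorname{Tr}P\ge15D/16$.

For part 2, draw independent uniform signs $\zeta_A$ for $|A|=a$, and set

$$p_\zeta=D^{-1/2}\sum_A\zeta_A\mathsf Z_A,\qquad O_\zeta=\operatorname{sign}p_\zeta,$$

with $\operatorname{sign}0=1$. Let $v_\zeta\in\mathbb R^D$ list the coefficients of these $\mathsf Z_A$ in $O_\zeta$. Then $\|v_\zeta\|_2\le1$, and

$$D^{-1/2}\langle v_\zeta,\zeta\rangle=2^{-m}\operatorname{Tr}|p_\zeta|\le1 .$$

By Khintchine's inequality [22], this quantity has mean at least $1/\sqrt2$. It is therefore at least $1/3$ with probability greater than $1/2$.

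Expand the learner's output in the $e_A$ with $|A|=a$, divide by $\nu^{a/2}$, and project onto the unit ball. If the learner succeeds, the resulting vector $\hat v$ is within $1/4$ of $v_\zeta$. So $\langle\hat v,\zeta\rangle\ge\sqrt D/12$ with probability at least $1/3$.

For fixed internal randomness, the learner has at most $2^N$ possible outputs. By Hoeffding's inequality, each of them has this correlation with at most a fraction $e^{-D/288}$ of all sign vectors. Thus $2^Ne^{-D/288}\ge1/3$, which gives the claim.

For the last statement, take $H(x)=-\frac12\sum_j(\cos x_j\,\mathsf Z_j+\sin x_j\,\mathsf X_j)$. Its ground state at the corner $\pi z$, for $z\in\{0,1\}^m$, is $|z\rangle$. Choose a neighborhood of each corner on which $\|\rho(x)-|z\rangle\langle z|\|_1\le1/4$, and let $\mathbb E_z$ denote the average over it.

We may restrict the space to its essentially bounded functions. If its dimension is below $2^m$, it is annihilated by some functional $\sum_zc_z\mathbb E_z$ with $\sum_z|c_z|=1$. On the expectation value of $O=\sum_z\operatorname{sign}(c_z)|z\rangle\langle z|$, this functional is at least $3/4$. The $L^\infty$ error is therefore at least $3/4$. ∎

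For fixed $\gamma$, fixed small $\epsilon$ and large $m$, Theorems 1, 9 and 10 together give the scaling $m^{\Theta(\log(1/\epsilon))}$.

## VI. Applications

### Nonlocal and nonlinear properties

Theorem 9 applies directly to string operators, Wilson loops, the fidelity with a fixed target, and the acceptance probability of any fixed quantum algorithm run on $\rho(x)$. With local Clifford shadows [23] as the tomographic procedure, it predicts all few-body Pauli expectation values at the output of an unknown channel. This extends the prediction of arbitrary processes [8, 9] to the interacting input states of Assumption 1.

Polynomial properties of fixed degree $p$ are covered as well. Replacing $\psi$ by $\psi^{\otimes p}$ replaces $W$ by $pW$, so Lemma 7 and Theorem 8 hold with different constants. Theorems 1 and 9 therefore hold for $\rho(\cdot)^{\otimes p}$. In particular, the purity of any region can be learned to additive $L^2$ error $\epsilon$ from swap tests, at a cost independent of the size of the region.

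### Inverse-polynomial accuracy on patches

Ref. [1] also asks for guarantees near a fixed point of the parameter space. Related questions for parametrized circuits are studied in Ref. [24].

**Corollary 11 (Patches).** *Fix $\alpha,b>0$ and suppose that Assumption 1 holds. For the uniform measure on any cube of side $\pi m^{-\alpha}$ in $\mathcal X$, error $m^{-b}$ for all of $\mathcal B$ is achieved with $\operatorname{poly}(m)$ basis functions. The corresponding version of Algorithm 1 uses $M=\operatorname{poly}(m)\log(|\mathcal O|/\delta)$ parameter values.*

*Proof.* Rescaling the cube to $[0,\pi]^m$ multiplies $\xi_A$ by $m^{-\alpha|A|}$. It thus replaces $\kappa$ by $\kappa m^{-2\alpha}$. Choose an odd constant $q>2b/\alpha$ and set $\ell=q$. For large $m$, the first bound in (7) is $O(m^{-\alpha q/2})=o(m^{-b})$. Now $r$ and $v_r$ are constants, and $k_{\max}=O(m^b)$ suffices. The count in the proof of Theorem 1 becomes polynomial, and the proof of Theorem 9 is unchanged. ∎

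The exponent $\alpha$ may be arbitrarily small. For $\alpha<1/2$, typical states in the patch can still be nearly orthogonal.

### Time as an additional parameter

Let the channel $\mathcal N_z$ depend smoothly on a further parameter $z\in[0,\pi]$, with $\|\partial_z\sigma(x,z)\|_1\le B$. By (8), the modes with frequency above $B/\epsilon$ in $z$ have total norm at most $\epsilon$. Theorem 1 applies for each $z$. Hence $s_\epsilon(1+B/\epsilon)$ basis functions give error $2\epsilon$. This includes a quench of polynomial duration under any $x$-independent Hamiltonian of polynomial norm.

## VII. Future directions

We have not optimized the constants, and the one in the exponent is large. Theorem 10 shows that it must grow at least as $1/\gamma$, but its true dependence on the gap is open. We also do not know whether the factor $2^{\operatorname{polylog}(1/\epsilon)}$ is necessary. A factor of this form already appears for local observables [3–5].

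Our sample lower bound concerns unknown observables. If the observable is known and computation time is disregarded, fewer copies may suffice.

Theorem 4 makes no reference to a Hamiltonian, so every further proof of (3) gives a new sparse family. Degenerate topological ground spaces, long-range interactions and steady states of rapidly mixing dynamics are natural candidates that we have not treated.

## VIII. Conclusions

For independent continuous local couplings, the predictability of a gapped lattice ground state does not require the observable to be local. One explicit set of basis functions describes all bounded observables in mean square, and its size has the optimal order of exponent. The reason is that each expectation value can be rewritten in terms of the one-sided response of the state. For well-separated perturbations, this response is controlled by the gap and the locality of the Hamiltonian alone.

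## Appendix A: Proof of Lemma 6

By (10), we may assume that $t$ exceeds any given constant. We write $\approx$ for equality up to an error of norm at most $C|J|^2e^{-ct}$. Powers of $t$ are absorbed by decreasing $c$.

For $0\le\theta\le1$, put

$$H_\theta=H+\theta V(y),\qquad V_\theta(u)=e^{iH_\theta u}V(y)e^{-iH_\theta u}.$$

Let $X_i$ be the set of sites within distance $t/3$ of $J_i$. These two regions have size at most $C|J|t^d$ and distance at least $t/3$. Let $H_{\theta,i}$ be the sum of the terms of $H_\theta$ supported in $X_i$, and let $V_{\theta,i}(u)$ be the evolution of $V(y_i)$ under $H_{\theta,i}$. This operator is supported on $X_i$ and depends on $y$ only through $y_i$. By (2), there is a constant $c'>0$ such that

$$V_\theta(u)\approx V_{\theta,1}(u)+V_{\theta,2}(u)\qquad\text{for }|u|\le c't.\tag{A1}$$

For all $u$, the three operators have norm at most $C$.

In cases (D) and (T), let $\tilde\psi(y)=\Psi(y)$. In case (G), let $\tilde\psi(y)$ be the unit ground state vector obtained from $\psi$ by parallel transport along $H_\theta$. Define $\Omega(y',y)=\langle\tilde\psi(y')|\tilde\psi(y)\rangle$. Lemma 5 gives $1/2\le|\Omega|\le2$, and

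$$e^{W(y',y)}=\frac{\Omega(y',y)}{\Omega(y',0)\,\Omega(0,y)} .$$

It suffices to show that

$$\Omega(y',y)\approx\Omega(y_1',y_1)\,\Omega(y_2',y_2).\tag{A2}$$

Indeed, let $E=W(y',y)-W(y_1',y_1)-W(y_2',y_2)$. Applying (A2) to the pairs $(y',y)$, $(y',0)$ and $(0,y)$ gives $e^E\approx1$. Since $|E|\le3/80$, it follows that $E\approx0$.

**Cases (G) and (D).** We use quasi-adiabatic continuation [25]. For a random time $U$, define the Hermitian operator

$$G_\theta=\mathbb E\int_0^UV_\theta(u)\,\mathrm du,$$

and write $\tilde\psi_\theta=\tilde\psi(\theta y)$. In case (D), take $U=-\tau$. Duhamel's formula then gives $\partial_\theta\tilde\psi_\theta=iG_\theta\tilde\psi_\theta$ exactly.

In case (G), take $U$ Gaussian with mean zero and variance $2t$. With $E_\theta$ the ground energy,

$$iG_\theta\tilde\psi_\theta=-g_t(H_\theta-E_\theta)V(y)\tilde\psi_\theta,\qquad g_t(\omega)=\frac{1-e^{-t\omega^2}}{\omega},\quad g_t(0)=0 .$$

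First-order perturbation theory gives $\partial_\theta\tilde\psi_\theta$ by the same formula, with $1/\omega$ in place of $g_t(\omega)$ on the excited states. The gap is at least $\gamma/2$, so $\partial_\theta\tilde\psi_\theta\approx iG_\theta\tilde\psi_\theta$.

Define $G_{\theta,i}$ from $V_{\theta,i}$ in the same way. In both cases $\mathbb E[|U|\,\mathbf 1_{|U|>c't}]\le Ce^{-ct}$, so (A1) gives $G_\theta\approx G_{\theta,1}+G_{\theta,2}$. Let $\Gamma_i(y_i)$ be the unitary at $\theta=1$ that solves $\partial_\theta\Gamma=iG_{\theta,i}\Gamma$ starting from the identity. It is supported on $X_i$, and $\Gamma_i(0)$ is the identity. Integrating over $\theta$ gives

$$\tilde\psi(y)\approx\Gamma_1(y_1)\Gamma_2(y_2)\psi,\qquad\tilde\psi(y_i)\approx\Gamma_i(y_i)\psi .$$

Put $Q_i=\Gamma_i(y_i')^\dagger\Gamma_i(y_i)$. Then $\Omega(y',y)\approx\langle\psi|Q_1Q_2|\psi\rangle$ and $\Omega(y_i',y_i)\approx\langle\psi|Q_i|\psi\rangle$. The clustering bound (1) proves (A2).

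**Case (T).** Quantum belief propagation [26, 27], at inverse temperature $\beta/2$, states that

$$\partial_\theta e^{-\beta H_\theta/2}=-\frac\beta4\big\{\Phi_\theta,e^{-\beta H_\theta/2}\big\},\qquad\Phi_\theta=\mathbb E\,V_\theta(U),$$

where $U$ has the probability density $\frac4{\pi\beta}\ln\coth(\pi|u|/\beta)$. This density has exponential tails. So (A1) gives $\Phi_\theta\approx\Phi_{\theta,1}+\Phi_{\theta,2}$, where $\Phi_{\theta,i}=\mathbb E\,V_{\theta,i}(U)$.

Let $\Gamma(y)$ be the solution at $\theta=1$ of $\partial_\theta\Gamma=-\frac\beta4\Phi_\theta\Gamma$ starting from the identity. Define $\Gamma_i(y_i)$ likewise from $\Phi_{\theta,i}$. These operators have norm at most $C$, and with $\rho=\rho(x)$,

$$\tilde\psi(y)=\Gamma(y)\sqrt\rho\,\Gamma(y)^\dagger,\qquad\Gamma(y)\approx\Gamma_1(y_1)\Gamma_2(y_2).$$

Again put $Q_i=\Gamma_i(y_i')^\dagger\Gamma_i(y_i)$, and define

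$$\mathcal C_Q(z)=\operatorname{Tr}[\rho^{1-z}Q\rho^zQ^\dagger].$$

Then $\Omega(y',y)\approx\mathcal C_{Q_1Q_2}(1/2)$ and $\Omega(y_i',y_i)\approx\mathcal C_{Q_i}(1/2)$. It remains to bound the holomorphic function

$$\Delta(z)=\mathcal C_{Q_1Q_2}(z)-\mathcal C_{Q_1}(z)\,\mathcal C_{Q_2}(z)$$

at $z=1/2$. Hölder's inequality gives $|\Delta|\le C$ on the strip $0\le\operatorname{Re}z\le1$. On the imaginary axis,

$$\mathcal C_Q(iu)=\operatorname{Tr}[\rho\,e^{i\beta uH}Qe^{-i\beta uH}Q^\dagger].$$

Let $|u|\le c''t$ for a small constant $c''$. By (2), each evolved $Q_i$ can be replaced by an operator supported within distance $t/9$ of $X_i$. The two enlarged regions are still at distance at least $t/9$, so operators on them commute and (1) applies. Thus $\Delta(iu)\approx0$ in this range.

For $|u|>c''t$, the factor $e^{-u^2}$ is at most $Ce^{-ct}$. Hence $e^{z^2}\Delta(z)\approx0$ on the whole imaginary axis, and it is bounded by $C$ on the strip. Hadamard's three-lines theorem gives $\Delta(1/2)\approx0$, which proves (A2). ∎

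## Appendix B: Proof of Lemma 7

We first record how smallness at real points controls a mixed derivative.

**Lemma B.1.** *Let $E$ be holomorphic with $|E|\le1$ on a neighborhood of the closed polydisc of radius $\delta$ in $\mathbb C^N$. If $|E|\le\eta\le1$ at the real points of this polydisc, then*

$$|\partial_1\cdots\partial_NE(0)|\le(3/\delta)^N\sqrt\eta .$$

*Proof.* For $v\in\{\pm1\}^N$, consider $z\mapsto E(\delta zv)$ on the unit disc. In the upper half-disc, the harmonic measure of the diameter seen from $z$ is

$$1-\frac2\pi\arg\frac{1+z}{1-z}\ge1-\frac4\pi\arctan|z| .$$

This is at least $1/2$ for $|z|\le1/3$, and the lower half-disc is symmetric. The two-constants theorem gives $|E(\delta zv)|\le\sqrt\eta$ for $|z|\le1/3$.

By Cauchy's estimate, the homogeneous Taylor polynomial $E_N$ of degree $N$ satisfies $|E_N(v)|\le(3/\delta)^N\sqrt\eta$. The average of $v_1\cdots v_NE_N(v)$ over $v$ is the coefficient of $z_1\cdots z_N$, which equals $\partial_1\cdots\partial_NE(0)$. ∎

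*Proof of Lemma 7.* Restrict $W$ to the $N$ variables $(y'_A,y_B)$, setting the others to zero, and put $\delta=c_1/(2N)$. Let $t=t(A\cup B)$. If $t=0$, the claim follows from Cauchy's estimate and (10).

Otherwise, split $A\cup B$ into nonempty sets $J_1,J_2$ at distance $t$, and let

$$E=W(y',y)-W(y_1',y_1)-W(y_2',y_2).$$

Each subtracted term is independent of at least one of the $N$ variables. The full mixed derivative of $E$ at zero is therefore $w(A,B)$. By (10) and Lemma 6, Lemma B.1 applies with $\eta=\min\{1,CN^2e^{-ct}\}$. It gives

$$|w(A,B)|\le(6N/c_1)^N\,CNe^{-ct/2},$$

which is the stated bound after adjusting the constants. ∎
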